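# ServerFilling-SRPT Is Exactly a $k$-Approximation, and DivisorFilling-SRPT Can Fail in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiserver-job model, each job holds several of the $k$ servers at once. Grosof, Scully, Harchol-Balter and Scheller-Wolf proved that two policies, ServerFilling-SRPT and DivisorFilling-SRPT, asymptotically minimize mean response time as the load $\rho$ tends to 1. They assume divisibility conditions on the server needs and a fixed size distribution with $E[S^2(\log S)^+]<\infty$. We ask how far these guarantees can be strengthened.

We show that, at every load, the worst-case ratio of ServerFilling-SRPT to the optimal policy is exactly $k$. Its worst-case excess mean number of jobs over resource-pooled SRPT is $(k-1)\ln\frac1{1-\rho}$, up to an additive $(k-1)\rho$. The examples use server needs 1 and $k$, with bounded Pareto sizes chosen as a function of the load.

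For a fixed size distribution, we show that both policies are heavy-traffic optimal if all moments of order below 2 are finite. For DivisorFilling-SRPT, the exponent 2 cannot be lowered. For every $k$ that is not a prime power, we give a Pareto workload on which it is heavy-traffic optimal if and only if the tail index is at least 2. For suitable $k$ and tail indices near 1, its limiting ratio to the optimum is $\Omega(k)$.

## 1 Introduction

### 1.1 Filling the servers with small jobs

Jobs in a computing cluster often occupy many servers at the same time. A scheduler for such jobs has two goals: it should favor small jobs, and it should pick jobs that fit together without leaving servers unused.

Grosof, Scully, Harchol-Balter and Scheller-Wolf [5] showed how to pursue both goals when every server need divides $k$. Once $k$ jobs are present, their policies fill all the servers using only the $k$ jobs of least remaining size. ServerFilling-SRPT (SFS) does this when needs are powers of two, and DivisorFilling-SRPT (DFS) does it for arbitrary divisors. Write $\lambda$ for the arrival rate and

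$$\Lambda=\ln\frac1{1-\rho}.$$

Let SRPT-1 denote Shortest Remaining Processing Time on one server with the combined capacity of all $k$. Theorem 4.1 of [5] states that both policies satisfy

$$\lambda\big(E[T]-E[T^{\text{SRPT-1}}]\big)\le (e+1)(k-1)\Lambda+e. \tag{1}$$

Theorem 4.2 of [5] deduces heavy-traffic optimality for each fixed size distribution with $E[S^2(\log S)^+]<\infty$.

### 1.2 The challenge of proving a lower bound

The factor $k$, the logarithm and the moment condition could all be artifacts of the analysis. They could also reflect the benchmark, because SRPT-1 cannot be run in the real system. This leads to our question:

> *How much does a policy actually lose, relative to the best feasible policy, by always filling the servers from the $k$ smallest jobs?*

It is observed in [5, Section 4.2.3] that a small one-server job can be stranded while wider jobs are served. However, at most $k-1$ jobs are being passed over at any moment, which suggests a loss of only $k-1$ jobs.

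We show that the loss can recur at every size scale. A job that is preempted keeps its stranded jobs waiting, and the preempting job then strands a new group. In our first example, almost every job needing all $k$ servers has its own group of $k-1$ stranded jobs.

### 1.3 Comparison with earlier guarantees

| Question | Shown in [5] | Shown here |
|---|---|---|
| Worst excess number of jobs under SFS | At most $(e+1)(k-1)\Lambda+e$ | Between $(k-1)\Lambda$ and $(k-1)(\Lambda+\rho)$ |
| Worst ratio of SFS to the optimum at a given load | No lower bound | Exactly $k$ |
| Sufficient condition for heavy-traffic optimality | $E[S^2(\log S)^+]<\infty$ | $E[S^p]<\infty$ for all $p<2$ |
| Does a single moment $p<2$ suffice? | Not addressed | Not for DFS, when $k$ is not a prime power |

*Table 1. The first two rows take the worst workload at a given load. The last two fix the workload and let $\rho\to1$.*

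### 1.4 Summary of our contributions and outline

- In Section 3, we define the model and the class of *$k$-efficient* policies, which contains SFS and DFS.
- In Section 4, we determine the worst case of SFS at every load. We also show that, as $\rho\to1$, no $k$-efficient policy has a worst-case ratio below $k$.
- In Section 5, we weaken the moment condition and give fixed workloads on which DFS is not heavy-traffic optimal.

Each lower bound is accompanied by a feasible multiserver-job policy that does better.

## 2 Prior work

### 2.1 One server per job

SRPT is optimal on a single server [10]. Wierman, Harchol-Balter and Osogami [14] showed that its mean number of jobs is at least $\Lambda$. Lin, Wierman and Zwart [9] found its heavy-traffic growth rate under regularity conditions on the tail. The rate is $\Theta(\Lambda)$ for Pareto tails of index below 2.

Leonardi and Raz [8] bounded the relevant work of multiserver SRPT, and proved logarithmic lower bounds on competitive ratios for adversarial arrivals. Grosof, Scully and Harchol-Balter [4] used a relevant-work bound to prove heavy-traffic optimality in the M/G/$k$. Our Lemma 4.4(a) is a version of that bound. The moment condition in [5] comes from the analysis of Gittins in [12]. A gap of about $3.775(k-1)\Lambda$ for Gittins appears in [11, 6], and [6] sketches an extension to multiserver jobs.

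In the other direction, Wang and Grosof [13] give lower bounds for all M/G/$k$ policies, aimed at moderate load. Grosof and Hurtado-Lange [3] show that multiserver SRPT can be strictly improved at every load. Neither paper treats multiserver jobs.

### 2.2 Many servers per job

The packing rules behind SFS and DFS originate in [2]. Xie, Scully, Righter and Grosof [15] obtain heavy-traffic optimality without divisibility, using a different policy. They assume bounded durations, complete resource pooling and an independence condition. We know of no earlier lower bound matching the order of (1), and no earlier workload on which a policy of [5] fails to be heavy-traffic optimal.

### 2.3 Techniques that we borrow

Our Lemma 4.5 rearranges the WINE and work decomposition formula of [12] and [5, Lemma 4.5]. We prove it using the relative value function of SRPT-1, an object studied by Hyytiä, Penttinen and Aalto [7]. The comparison policy in Section 5.4 uses safety stocks, an idea familiar from Bell and Williams [1].

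## 3 Setting

### 3.1 Multiserver-job model

There are $k\ge2$ servers. Jobs arrive in a Poisson process of rate $\lambda$, with i.i.d. pairs $(K,D)$ of server need and positive duration. A job's *size* is $S=KD/k$, and its remaining size falls at rate $K/k$ during service. The load is $\rho=\lambda E[S]<1$. "Smaller" and "larger" refer to remaining size.

Policies know the workload distribution and the sizes of the jobs present. They preempt at no cost, cannot see future arrivals, and switch finitely often in finite time.

The system starts empty. For a process $Y$, write

$$\langle Y\rangle=\lim_{t\to\infty}\frac1t\int_0^tE[Y(u)]\,\mathrm du.$$

With $N$ the number of jobs, we set $E[T]=\langle N\rangle/\lambda$, in line with Little's law. If the limits in an argument do not exist, take them along any sequence of horizons on which they do. Our upper bounds then hold for the limit superior, and our lower bounds for the limit inferior.

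Let $E[T^{\text{OPT}}]$ be the infimum over multiserver-job policies, and let $N^*=\lambda E[T^{\text{SRPT-1}}]$. The pooled server can imitate any policy, so $N^*\le\lambda E[T^{\text{OPT}}]$.

A job is *$r$-relevant* if its remaining size is at most $r$. Let $W_r$ be the total remaining size of these jobs, and let $B_r$ be the fraction of servers that they occupy. Define

$$\rho_r=\lambda E[\min(S,r)],\qquad \rho^A_r=\lambda E[S\,\mathbf 1\{S\le r\}],$$

$$\sigma_r^2=\lambda E[S^2\,\mathbf 1\{S\le r\}],\qquad \phi(r)=\frac1{1-\rho^A_r}.$$

Then $\sigma_r^2\le r$, the function $\phi$ is nondecreasing, and $\phi(r)\le1/(1-\rho_r)$.

### 3.2 The policies

In the *divisible setting*, all needs divide $k$. In the *chain setting*, each need also divides every larger need. The chain setting includes the power-of-two setting.

SFS is used in the chain setting. It takes the shortest prefix of the SRPT order with total need at least $k$, and places these jobs in service in decreasing order of need, smaller jobs first among equal needs. This fills all the servers [5, Lemma 3.1 and the remark after it]. If there is no such prefix, SFS serves every job.

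DFS is used in the divisible setting. Let $M$ consist of the $k$ smallest jobs, or of all jobs if there are fewer. DFS applies the first case that fits [5, Appendix C].

1. *At least $k/6$ jobs in $M$ have need 1.* Place jobs of $M$ in decreasing order of need, and fill leftover servers with need-1 jobs. Among equal needs, smaller jobs go first.
2. *No prime factor of $k$ exceeds 3.* Let $M_2\subseteq M$ contain the jobs of even need, and $M_3\subseteq M$ those of odd need above 1. If $2|M_2|\ge3|M_3|$, recurse on $M_2$, dividing $k$ and all needs by 2. Otherwise recurse on $M_3$, dividing by 3.
3. *The largest prime factor $q$ of $k$ is at least 5.* If at least $k/q$ jobs in $M$ have need divisible by $q$, recurse on them, dividing by $q$. Otherwise use the jobs of $M$ whose need exceeds 1 and is not divisible by $q$. Recursively fill $q$ groups of $k/q$ servers in turn, each from the jobs not yet chosen.

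If at least $k$ jobs are present, DFS fills all the servers [5, Theorem C.1].

**Definition 3.1.** A policy is *$L$-efficient* if, whenever at least $L$ jobs are present, all servers are busy with jobs among the $L$ smallest. Ties may be ordered in any way.

Both SFS and DFS are $k$-efficient. This is how [5] establishes "relevant work efficiency", the one property of the policies that its main theorems use.

## 4 ServerFilling-SRPT: The Worst Case at Every Load

### 4.1 Summary of results and proofs

We first sharpen the upper bound (1).

**Theorem 4.1.** *For every workload with $\rho<1$:*

*(a) Every $k$-efficient policy $\pi$ satisfies $\lambda E[T^\pi]\le N^*+(k-1)(\Lambda+1)$.*

*(b) In the chain setting,*

$$\lambda E[T^{\text{SFS}}]\le N^*+(k-1)\min\{N^*,\ \Lambda+\rho\}.$$

We then show that the leading terms cannot be improved.

**Theorem 4.2.** *Fix $k\ge2$ and $\rho\in(0,1)$. There is a family of workloads of load $\rho$, indexed by $X$, with needs 1 and $k$ and with bounded Pareto sizes for each need, such that as $X\to\infty$:*

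*(a) $\lambda E[T^{\text{OPT}}]\to\Lambda$ and $N^*\to\Lambda$.*

*(b) $\lambda E[T^{\text{SFS}}]\to k\Lambda$, and $\liminf\lambda E[T^{\text{DFS}}]\ge k\Lambda$.*

*(c) Every $k$-efficient policy $\pi$, even one that depends on $X$, satisfies*

$$\liminf\lambda E[T^\pi]\ge k\Lambda-(k-1)^2.$$

Both proofs are in Section 4.3. Together the theorems give the following.

**Corollary 4.3.** *For every $k\ge2$ and $\rho\in(0,1)$, taking suprema over chain-setting workloads of load $\rho$,*

$$\sup\frac{E[T^{\text{SFS}}]}{E[T^{\text{OPT}}]}=k,\qquad (k-1)\Lambda\le\sup\big(\lambda E[T^{\text{SFS}}]-N^*\big)\le(k-1)(\Lambda+\rho).$$

This is consistent with [5, Theorem 4.2], which fixes the distribution before raising the load. It shows that the convergence there is not uniform over bounded size distributions. Known sizes are a special case of the model for ServerFilling-Gittins, so the lower bound also applies to the general guarantee for that policy.

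### 4.2 Proof technique: Charging for jobs that are passed over

List the remaining sizes as $x_1\le\dots\le x_N$, and let $b_j$ be the fraction of servers used by job $j$. Treat unused capacity as one more job, with $x_{N+1}=\infty$ and $b_{N+1}=1-\sum_{j\le N}b_j$.

Let $A_r(t,h)$ be the total size of the arrivals in $(t,t+h]$ that have size at most $r$. Put

$$J_r(t,h)=\sup_{0\le u\le h}\big|A_r(t,u)-\rho^A_ru\big|.$$

Doob's inequality gives $E[J_r(t,h)]\le2\sigma_r\sqrt h$. This variable is independent of the history up to time $t$ and of all arrivals of size above $r$.

**Lemma 4.4.** *Every $L$-efficient policy has the following properties.*

*(a) For all $r$ and $t$, $E[W_r(t)]\le Lr+\sigma_r^2\phi(r)/2$. Also $E[W_r(t)^2]\le Cr^2$, where $C$ depends only on $L$ and $\rho$.*

*(b) For all $r$, $t$ and $h$,*

$$\int_t^{t+h}(1-B_r(u))\,\mathrm du\le Lr+\frac h{\phi(r)}+J_r(t,h).$$

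*(c) The expected total work at time $t$ is $o(t)$. For every bounded measurable $f$ on $(0,\infty]$,*

$$\Big\langle\sum_{j\le N+1}b_jf(x_j)\Big\rangle=\int_0^\infty f(x)\,\mathrm d\rho_x+(1-\rho)f(\infty).$$

Part (b) limits the service that jobs can receive while they are larger than $r$.

Next we put a price on serving a job of size $x$ while a job of size $y\le x$ is present. Let $P(\xi>u)=1/u$ for $u\ge1$, and define

$$g(y,x)=E\big[\phi(\min(y\xi,x))\big],\qquad \gamma(y)=g(y,\infty),\qquad \Gamma=\sum_{i<j\le N+1}b_j\,g(x_i,x_j).$$

Note that $\phi(y)\le g(y,x)\le\phi(x)$, and that $\gamma$ is nondecreasing.

**Lemma 4.5.** *Every $L$-efficient policy satisfies $\langle N\rangle=N^*+\langle\Gamma\rangle$. Moreover,*

$$N^*=\int_0^\infty\gamma(x)\,\mathrm d\rho_x=\int_0^\infty\frac{\lambda E[\min(S,r)^2]\,\phi(r)}{2r^2}\,\mathrm dr. \tag{2}$$

Both lemmas are proved in Appendix A.

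### 4.3 Proof of main results

**Proof of Theorem 4.1.** Under a $k$-efficient policy, $b_j>0$ implies $j\le k$, including when $j=N+1$. Hence

$$\Gamma\le(k-1)\sum_{j\le N+1}b_j\phi(x_j).$$

Since $\int\phi\,\mathrm d\rho_x\le\int\mathrm d\rho_x/(1-\rho_x)=\Lambda$, Lemmas 4.4(c) and 4.5 give (a).

For (b), start from

$$\Gamma\le\sum_{j\le N}\big[(j-1)b_j\phi(x_j)+b_{N+1}\gamma(x_j)\big].$$

If $b_{N+1}>0$ under SFS, then $N<k$ and every job is in service. In that case $b_{N+1}\le(k-j)/k\le(k-j)b_j$ for each $j\le N$. Using $\phi\le\gamma\le\phi+\rho/(1-\rho)$, we obtain two bounds that hold in every state:

$$\Gamma\le(k-1)\sum_{j\le N}b_j\gamma(x_j),\qquad \Gamma\le(k-1)\Big[\sum_{j\le N}b_j\phi(x_j)+\frac{\rho\,b_{N+1}}{1-\rho}\Big].$$

By Lemma 4.4(c) and (2), the right sides have averages at most $(k-1)N^*$ and $(k-1)(\Lambda+\rho)$. ∎

**Proof of Theorem 4.2.** Let $\eta=(\ln X)^{-1/3}$, so that $\eta\to0$ and $\eta X^\eta\to\infty$. All original sizes lie in $[1,X]$. There are two kinds of jobs:

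- *Narrow* jobs need one server. Their sizes $v$ arrive with intensity $X^{-2\eta}v^{\eta-2}\,\mathrm dv$. Their load is $\delta\le X^{-\eta}/\eta=o(1)$.
- *Wide* jobs need $k$ servers. Their sizes $w$ arrive with intensity $\frac{\rho-\delta}{\ln X}w^{-2}\,\mathrm dw$.

The total load is $\rho$. Uniformly in $r\ge1$,

$$\rho^A_r=\rho\min(1,\log_Xr)+o(1). \tag{3}$$

*Step 1: A good feasible policy.* Serve one job at a time, choosing the least remaining duration. This is an M/G/1/SRPT queue whose job sizes are the durations $D$. Mark its quantities with a tilde. Narrow jobs now contribute load $k\delta=o(1)$, so (3) also holds for $\tilde\rho^A_r$. Therefore, uniformly in $x\in[1,X]$,

$$\tilde\gamma(x)\le\tilde\phi(x\ln X)+\frac{\tilde\phi(\infty)}{\ln X}=\frac1{1-\rho\log_Xx}+o(1).$$

By (2), the mean number of jobs is $\lambda E\int_0^D\tilde\gamma\le\lambda E[D\tilde\gamma(D)]$. Thus

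$$\lambda E[T^{\text{OPT}}]\le\int_0^1\frac{\rho\,\mathrm du}{1-\rho u}+o(1)=\Lambda+o(1). \tag{4}$$

*Step 2: What the other policies must do.* Consider a $k$-efficient policy with the following property.

> (P) If at least $d$ wide jobs are present and a narrow job is in service, then the $k$ smallest jobs are all narrow and are the jobs in service.

Every $k$-efficient policy satisfies (P) with $d=k$. SFS and DFS satisfy it with $d=1$, because neither serves a narrow job when a wide job is among the $k$ smallest. We will prove that

$$\liminf_{X\to\infty}\langle N\rangle\ge k\Lambda-(k-1)(d-1). \tag{5}$$

Fix an integer $n\ge2$. Let $r_i=X^{i/n}$ and $\phi_i=1/(1-i\rho/n)$. For $0\le i<n$, call $(r_i,r_{i+1}]$ *band $i$*. The $o(1)$ terms below refer to $X\to\infty$ with $n$ fixed. They are uniform over policies and over times $t\ge X/(1-\rho)$.

*Step 3: Many bands contain a wide job.* Let $G_i(t)$ be the event that some wide job has remaining size in $[r_iX^{5\eta},r_{i+1}]$ at time $t$.

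Call a wide arrival an *anchor* for band $i$ at time $t$ if its size $w$ lies in $[r_iX^{6\eta},r_{i+1}]$ and it arrived within the last $h=(1-1/n)\phi_iw$ time units. The number of anchors is Poisson with mean $(1-1/n)\phi_i\rho/n+o(1)$.

Condition on an anchor's size and its arrival time $t_0$. By Lemma 4.4(b) and (3), the service that it receives by time $t$, while larger than $r_i$, is at most

$$kr_i+(1-1/n+o(1))w+J_{r_i}(t_0,h).$$

Both $kr_i$ and $E[J_{r_i}(t_0,h)]\le2\sqrt{r_ih}$ are $o(w)$. So with probability $1-o(1)$, the anchor still has size at least $w/(2n)\ge r_iX^{5\eta}$. Writing $Z=\sum_i\mathbf 1\{G_i\}$, we get

$$\langle Z\rangle\ge\Lambda_n-o(1),\qquad\text{where}\quad \Lambda_n=\sum_{i=0}^{n-1}\big(1-e^{-(1-1/n)\phi_i\rho/n}\big). \tag{6}$$

Comparison with a Riemann sum shows that $\Lambda_n\to\Lambda$ as $n\to\infty$.

*Step 4: These bands also hold $k-1$ narrow jobs on average.* Let $G_i'$ be the event that $G_i$ occurs and at least $d$ of the events $G_j$ with $j\ge i$ occur. Then $\sum_i\mathbf 1\{G_i'\}\ge Z-d+1$.

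Let $Q_i$ be the number of narrow jobs with remaining size in band $i$. Define the *shortage event*

$$F_i=G_i'\cap\{Q_i\le k-2\}\cap\{W_{r_i}\le r_iX^\eta/4\}.$$

By Lemma 4.4(a) and Markov's inequality, the last condition fails with probability $o(1)$. Hence

$$\langle Q_i\rangle\ge(k-1)\big(\langle\mathbf 1\{G_i'\}\rangle-\langle\mathbf 1\{F_i\}\rangle\big)-o(1). \tag{7}$$

We now show that narrow jobs arriving during a shortage stay for a long time. Tag a narrow job of size $v\in[r_iX^\eta,r_iX^{2\eta}]$ that arrives at time $t$ and finds $F_i$ in force. Set

$$h_v=\tfrac1{16}\,\eta X^{2\eta}v^{1-\eta}\le r_iX^{4\eta}.$$

Let $A$ be the total size of the narrow jobs that arrive in $(t,t+h_v]$. For $\eta\le1/2$,

$$E[\min(A,v)]\le h_v\int_0^\infty\min(x,v)\,X^{-2\eta}x^{\eta-2}\,\mathrm dx=h_vX^{-2\eta}v^\eta\Big(\frac1\eta+\frac1{1-\eta}\Big)\le\frac v8.$$

So $A\le v/4$ with probability at least $1/2$, independently of the past. Suppose that this happens.

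The $d$ wide jobs supplied by $G_i'$ have size at least $r_iX^{5\eta}>h_v$, so they are present throughout $[t,t+h_v]$. One of them has size at most $r_{i+1}$. By (P), no narrow job above band $i$ is served in this interval, and the tagged job is served only together with $k-1$ other narrow jobs.

At most $k-2$ of these companions were in band $i$ at time $t$. So whenever the tagged job is served, some companion either was $r_i$-relevant at time $t$ or arrived later. Such jobs hold at most $v/4+v/4$ work in total, and each is served at the same rate as the tagged job. The tagged job therefore receives at most $v/2$ service. It stays in band $i$ for all $h_v$ time units.

Summing over the Poisson arrivals of tagged jobs gives

$$\langle Q_i\rangle\ge\frac{\langle\mathbf 1\{F_i\}\rangle}2\int_{r_iX^\eta}^{r_iX^{2\eta}}h_vX^{-2\eta}v^{\eta-2}\,\mathrm dv=\frac{\eta^2\ln X}{32}\langle\mathbf 1\{F_i\}\rangle=\frac{\langle\mathbf 1\{F_i\}\rangle}{32\eta}.$$

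Substituting into (7), we find that

$$\big(1+32(k-1)\eta\big)\langle Q_i\rangle\ge(k-1)\langle\mathbf 1\{G_i'\}\rangle-o(1). \tag{8}$$

*Step 5: Summing over bands.* We have $N\ge Z+\sum_iQ_i$. By (6) and (8),

$$\langle N\rangle\ge k\Lambda_n-(k-1)(d-1)-o(1).$$

Letting $X\to\infty$ and then $n\to\infty$ proves (5). This gives (c) and the claim about DFS. Finally, (5), Theorem 4.1(b) and (4) yield

$$k\Lambda-o(1)\le\lambda E[T^{\text{SFS}}]\le kN^*\le k\lambda E[T^{\text{OPT}}]\le k\Lambda+o(1),$$

which proves the remaining claims. ∎

## 5 DivisorFilling-SRPT: The Moment Threshold for Heavy-traffic Optimality

### 5.1 Summary of results and proofs

We now fix the law of $(K,D)$ and raise $\lambda$ so that $\rho\to1$. First we weaken the moment condition of [5].

**Theorem 5.1.** *If $E[S^p]<\infty$ for some $p\in[3/2,2)$, then every $k$-efficient policy $\pi$ satisfies*

$$\limsup_{\rho\to1}\frac{E[T^\pi]}{E[T^{\text{SRPT-1}}]}\le1+23(k-1)(2-p).$$

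*In particular, if $E[S^p]<\infty$ for all $p<2$, then SFS and DFS are heavy-traffic optimal in their respective settings.*

For the converse, let $k$ have at least two distinct prime factors, the largest being $q$. If $q\ge5$, let $a$ be the smallest prime factor of $k$. If $q=3$, let $a=3$. The *Pareto workload* of index $\alpha>1$ has $P(S>x)=x^{-\alpha}$ for $x\ge1$, with $K$ uniform on $\{a,k\}$ and independent of $S$. One example is ten servers with needs 2 and 10.

**Theorem 5.2.** *Consider the Pareto workload.*

*(a) For every $k$ that is not a prime power and every $\alpha\in(1,2)$,*

$$\liminf_{\rho\to1}\frac{E[T^{\text{DFS}}]}{E[T^{\text{OPT}}]}>1.$$

*(b) There is an absolute constant $c>0$ with the following property. If $k=2q$ for a prime $q\ge5$, and $\alpha$ is sufficiently close to 1 (depending on $k$), then this limit inferior is at least $ck$.*

On these workloads, DFS is therefore heavy-traffic optimal if and only if $\alpha\ge2$. The values of $k$ in part (a) are exactly those for which the divisible setting is larger than the chain setting.

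We prove Theorem 5.1 in Section 5.2. For Theorem 5.2, Section 5.3 shows that DFS holds $\Omega(\Lambda)$ more jobs than SRPT-1, and Section 5.4 gives a feasible policy that holds only $o(\Lambda)$ more.

### 5.2 Moments below two suffice

**Proof of Theorem 5.1.** By Theorem 4.1(a), it is enough to show that $\liminf N^*/\Lambda\ge1/(23(2-p))$.

Let $G(r)=E[S\,\mathbf 1\{S>r\}]/E[S]$ be the size-biased tail, and let $z(u)=\inf\{r:G(r)\le u\}$. For $j\ge1$, put

$$z_j=z(2^{-j}),\qquad u_j=2^{-j}z_j,\qquad H_j=u_1+\dots+u_j.$$

Let $n=\lfloor\log_2\frac1{1-\rho}\rfloor$. If $j\le n$ and $r\ge z_j$, then $1-\rho^A_r=1-\rho+\rho G(r)\le2^{1-j}$. Therefore

$$\phi(r)\ge\sum_{j=2}^n2^{j-2}\,\mathbf 1\{r\ge z_j\}.$$

The function $z$ maps the uniform law on $(0,1)$ to the size-biased law. So for $r\ge z_j$,

$$\lambda E[\min(S,r)^2]\ge\rho\int_{2^{-j}}^1z(u)\,\mathrm du\ge\frac\rho2H_{j-1}.$$

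Insert both bounds into (2). Then apply Jensen's inequality to the convex function $1/(e^x-1)$ at the points $\ln(H_j/H_{j-1})$:

$$N^*\ge\frac\rho{16}\sum_{j=2}^n\frac{H_{j-1}}{u_j}\ge\frac\rho{16}\cdot\frac{n-1}{(H_n/H_1)^{1/(n-1)}-1}.$$

Markov's inequality gives $G(r)=O(r^{1-p})$. Hence $H_n=O(2^{\beta n})$, where $\beta=(2-p)/(p-1)\in(0,1]$. Since $2^\beta-1\le\beta\le2(2-p)$,

$$\liminf_{\rho\to1}\frac{N^*}\Lambda\ge\frac1{32\ln2\,(2-p)}\ge\frac1{23(2-p)}.\qquad∎$$

### 5.3 DivisorFilling-SRPT loses at every scale

Consider the Pareto workload with $1<\alpha<2$ and $\rho\ge1/2$. Let $r^*=(1-\rho)^{-1/(\alpha-1)}$. We have $\lambda=\rho(\alpha-1)/\alpha$, and $1-\rho^A_r=1-\rho+\rho r^{1-\alpha}$ for $r\ge1$. For $r\ge1$, it follows that

$$\sigma_r^2\le\frac{\alpha-1}{2-\alpha}r^{2-\alpha},\qquad \phi(r)\le\frac{r^{\alpha-1}}\rho,\qquad\text{and}\quad \phi(r)\ge\frac{r^{\alpha-1}}2\ \text{ if }r\le r^*. \tag{9}$$

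Also $E[\min(S,r)^2]\le2r^{2-\alpha}/(2-\alpha)$. Splitting the integral in (2) at 1 and $r^*$, and using $\phi\le1/(1-\rho)$ above $r^*$, gives

$$N^*\le\frac\Lambda{\alpha(2-\alpha)}+O(1). \tag{10}$$

Call jobs of need $a$ *narrow* and jobs of need $k$ *wide*. Let $m=k/a$. Set $d=k/q$ if $q\ge5$, and $d=\lceil3k/5\rceil$ if $q=3$. Define

$$\ell=k-d+1-m.$$

Then $\ell\ge1$. Indeed, $d\le k/5$ and $m\le k/2$ in the first case, while $k-d+1>2k/5>m$ in the second.

**Lemma 5.3 (Blocking).** *Suppose that at least $d$ wide jobs are $x$-relevant. Then under DFS, $B_x=1$. Moreover, every narrow job in service is followed in the SRPT order by at least $\ell$ narrow $x$-relevant jobs that are not in service.*

*Proof.* On this workload, each recursive call of DFS receives jobs of a single need. By induction on the recursion, each call selects an initial segment of its input in SRPT order.

Suppose that $M$ contains at least $d$ wide jobs. By the choice of $d$, DFS recurses on them, and the subproblem has at least as many jobs as servers. So DFS serves the smallest wide job, and both claims hold.

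Otherwise, some $x$-relevant wide job lies outside $M$. Then $|M|=k$, every job in $M$ is $x$-relevant, and all servers are busy. The set $M$ contains at least $k-d+1=m+\ell$ narrow jobs, of which only the $m$ smallest can be served. ∎

**Lemma 5.4.** *For fixed $k$ and $\alpha\in(1,2)$, DFS satisfies $\langle N\rangle\ge N^*+\Omega(\Lambda)$ as $\rho\to1$.*

*Proof.* Constants in this proof depend only on $k$ and $\alpha$. Let $\Gamma_r$ be the sum of the terms of $\Gamma$ with $x_i\in[r,2r)$. We show that $\langle\Gamma_r\rangle$ is at least a positive constant for $r_0\le r\le r^*$, where $r_0$ is a constant. Summing over powers of two and applying Lemma 4.5 then proves the claim.

By Lemma 4.4(a) and (9), $E[W_{2r}(t)]\le C_0r$. Set

$$u=\frac r{8(2C_0+1)},\qquad s=\frac u{C_1},$$

where $C_1\ge1$ is chosen below. Take $r_0$ large enough that $s\ge1$.

Fix any time $t$. With probability at least $1/2$, we have $W_{2r}(t)\le2C_0r$. In that case at most $2C_0$ jobs have sizes in $[r,2r]$, so some interval $(z,z+8u)\subseteq(r,2r)$ contains no job. Condition on such a history, and consider three events in the window $(t,t+Hs^\alpha]$, for a constant $H\ge1$.

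- $E_1$: $\ ks+s^\alpha/\phi(s)+J_s(t,s^\alpha)\le u$.
- $E_2$: $\ Hs^\alpha-A_s(t,Hs^\alpha)>(2C_0+2d+3)r$.
- $E_3$: The arrivals of size above $s$ are exactly one narrow job with size in $[z+2u,z+3u]$ and $d$ wide jobs with sizes in $[z+5u,z+6u]$. All of them arrive by time $t_1=t+s^\alpha$. Call these jobs *special*.

By (9), the left side of $E_1$ has mean $O(s)$. Choose $C_1$ so that $P(E_1)\ge3/4$. The left side of $E_2$ has mean at least $Hs/2$ and variance $O(Hs^2)$. Since $r/s$ is constant, we can choose $H$ so that $P(E_2)\ge3/4$.

The expected number of arrivals of size above $s$ in the window is $\lambda H$. Each of the two special kinds has an expected count by time $t_1$ of at least $\frac\lambda2s^\alpha u\,\alpha(2r)^{-\alpha-1}$, which is bounded below. So $P(E_3)$ is bounded below. As $E_3$ is independent of $E_1\cap E_2$, all three events occur with probability at least a positive constant. Assume that they do.

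By $E_1$ and Lemma 4.4(b), $\int_t^{t_1}(1-B_s)\le u$. So at time $t_1$, the special narrow job has size in $[z+u,z+3u]$, the special wide jobs have sizes in $[z+4u,z+6u]$, and no other job has size in $(z,z+7u)$.

Put $x=z+6u$. Let $t_2$ be the first time that a special wide job falls to size $z+3u$. From $t_1$ until the earlier of $t_2$ and the end of the window, Lemma 5.3 gives $B_x=1$. No job descends from above $x$, and all new arrivals have size at most $s$. The special narrow job is thus the largest narrow $x$-relevant job, and by Lemma 5.3 it is not served.

Suppose that $t_2$ lies beyond the window. Then $x$-relevant jobs receive at least $Hs^\alpha-u$ service during the window. Each of them either was $2r$-relevant at time $t$ or arrived later. Hence

$$Hs^\alpha-u\le2C_0r+A_s(t,Hs^\alpha)+2(d+1)r,$$

which contradicts $E_2$.

So within the window, a wide job receives at least $u$ service while a smaller job with size in $[r,2r)$ waits. This adds at least $u\phi(r)$ to the time integral of $\Gamma_r$. Since $t$ was arbitrary, (9) gives

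$$\langle\Gamma_r\rangle=\Omega\Big(\frac{u\,\phi(r)}{Hs^\alpha}\Big)=\Omega(1).\qquad∎$$

When $\alpha$ is near 1, whole groups of $\ell$ jobs are stranded.

**Lemma 5.5.** *There is an absolute constant $c_1>0$ with the following property. If $k=2q$ for a prime $q\ge5$, and $\alpha$ is sufficiently close to 1 (depending on $k$), then DFS satisfies $\langle N\rangle\ge c_1(k/2-1)\Lambda$ for all $\rho\ge1/2$.*

*Proof.* Here $d=2$ and $\ell=k/2-1$. Let $y_i=2^{i/(\alpha-1)}$. There are at least $\Lambda$ integers $i\ge0$ with $y_i\le r^*$. Fix one of them, and write $(y,x]=(y_i,y_{i+1}]$. It suffices to show that, at each large time $t$, this band holds at least $\ell$ narrow jobs with probability at least $c_1$.

Let $R=(\alpha-1)^{-2}$ and $\tau=Ry^\alpha/64$. As $\alpha\downarrow1$, we have $R\to\infty$ and $R^{1-\alpha}\to1$. Call a wide arrival an *anchor* if its size $w$ lies in $[Ry,x]$ and it arrived between $wy^{\alpha-1}/64$ and $wy^{\alpha-1}/32$ time units before $t$. Every anchor arrives by time $t-\tau$. For $\alpha$ near 1, the number of anchors is Poisson with mean

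$$\frac\rho{128}\Big(R^{1-\alpha}-\frac12\Big)\ge2^{-10}.$$

The number of narrow arrivals to the band during $(t-\tau,t]$ is an independent Poisson variable. Its mean is $\lambda R(1-(y/x)^\alpha)/128$, which tends to infinity as $\alpha\downarrow1$. So for $\alpha$ near 1, it is at least $\ell$ with probability at least $1/2$.

Condition on all arrivals of size above $y$. By Lemma 4.4(b) and (9), the service that an anchor receives by time $t$, while larger than $y$, has conditional mean at most

$$ky+\frac w{16}+\sqrt{yw}\le\frac w8,$$

provided that $\alpha\le3/2$ and $R$ is large in terms of $k$. With probability at least $3/4$ this service is at most $w/2$, and the anchor is still present. Two given anchors are then both present with probability at least $1/2$.

Set $c_1=\frac14P(\mathrm{Poisson}(2^{-10})\ge2)$. With probability at least $c_1$, two $x$-relevant wide jobs are present throughout $[t-\tau,t]$, and at least $\ell$ narrow jobs arrive to the band during that interval. If no narrow job leaves the band in the interval, those arrivals are still there at time $t$. Otherwise, by Lemma 5.3, at least $\ell$ narrow jobs remain in the band after the last exit. ∎

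### 5.4 A feasible policy that does better

To conclude that DFS is suboptimal, we must show that its loss can be avoided. We hold back a few small narrow jobs to accompany the large ones, so that large jobs can be served one at a time.

**Lemma 5.6.** *For the Pareto workload with fixed $k$ and $\alpha\in(1,2)$,*

$$\lambda E[T^{\text{OPT}}]\le N^*+O(\sqrt\Lambda\,\ln\Lambda)\qquad\text{as }\rho\to1.$$

*Proof.* Let $\beta=1-1/m$. Fix a constant $c_0>1$ with $(1-c_0^{1-\alpha})(1+\beta)/2>\beta$. Let $s=\Lambda$ and $n=\lceil\sqrt\Lambda\rceil$. Take $\rho$ close enough to 1 that $s>c_0$ and $n\ge m$.

*The policy.* A job is *small* if its remaining size is at most $2s$, and *large* otherwise. Small jobs form four pools:

- Pool 0 holds the small wide jobs.
- Pool 1 holds the narrow jobs of original size at most $c_0$.
- Pool 2 holds the narrow jobs of original size in $(s,2s]$.
- Pool 3 holds the other small narrow jobs.

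Pool 0 is *ready* when it is nonempty, and its *batch* is then its smallest job. Any other pool is ready when it holds at least $n$ jobs, and its batch is then its $m$ smallest jobs. The policy uses the first rule that applies.

1. If some pool is ready, serve the batch whose largest job is smallest.
2. If there is no large job, idle. If the smallest large job is wide, serve it.
3. If pool 1 or pool 2 has at least $m-1$ jobs, serve the smallest large job together with the $m-1$ smallest jobs of that pool. Prefer pool 1.
4. Run SFS on the large jobs alone.

This policy is $L$-efficient for $L=3n+k$. Under rule 1, any job smaller than a served job belongs to a batch or to a pool that is not ready, and these hold at most $3n+1$ jobs in all. Under the other rules, there are fewer than $3n$ small jobs.

*Rule 4 is rare.* Let $Y_1$ and $Y_2$ be the work in pools 1 and 2. Let $Y_0$ be the work of wide jobs with original size at most $c_0$.

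Only the $m$ smallest jobs of a pool can be in service. So at most $m$ jobs in pool 1 have size below 1, and at most $m$ jobs in pool 2 have size below $s$. Therefore $Y_1\ge n-m$ when pool 1 is ready, and $Y_2\ge(n-m)s$ when pool 2 is ready.

Consider $Y=Y_1+\beta Y_0$. Arrivals raise $Y$ by bounded jumps, at mean rate $\rho(1-c_0^{1-\alpha})(1+\beta)/2$. For $\rho$ near 1, this exceeds $\beta$ by a constant margin. Service lowers $Y$ at rate at most $\beta$, except when the batch of pool 1 is served. In that case the rate is 1 and $Y\ge n-m$.

It follows that there are constants $\theta,\mu>0$ such that the bounded function $f=e^{-\theta(Y-mc_0)}$ has drift (expected rate of change) at most $-\mu f+O(e^{-\theta n})$.

Now let $\Psi=(1+f)e^{-\mu Y_2/2}$, and put

$$\nu=\frac\lambda2P(s<S\le2s)\big(1-e^{-\mu s/2}\big)=\Theta(s^{-\alpha}).$$

No arrival changes both $Y$ and $Y_2$. So the drift of $\Psi$ is at most

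$$e^{-\mu Y_2/2}\Big[-\mu f+O(e^{-\theta n})-\nu+\frac\mu2(1+f)\,\mathbf 1\{\text{pool 2 is being served}\}\Big].$$

If pool 2 is served under rule 3, then pool 0 is empty and pool 1 has fewer than $m-1$ jobs. Then $f\ge1$, and $-\mu f$ offsets the last term. If pool 2 is served under rule 1, then $Y_2\ge(n-m)s$. Since $e^{-\theta n}=o(\nu)$, the drift is always at most

$$-\frac\nu2e^{-\mu Y_2/2}+O\big(e^{-\mu(n-m)s/2}\big).$$

The average drift is zero, because $\Psi$ is bounded. Rule 4 requires $Y_2\le2ms$, and $ns\ge\Lambda^{3/2}$. So for $\rho$ near 1,

$$\langle\mathbf 1\{\text{rule 4}\}\rangle=O\big(s^\alpha e^{-\mu(n-3m)s/2}\big)\le1-\rho. \tag{11}$$

*The cost.* Under rules 1 to 3, every nonzero term of $\Gamma$ has $x_i\le2s$. Hence

$$\Gamma\le L\sum_{j\le N+1}b_j\,E_\xi\big[\phi(\min(2s\xi,x_j))\big]+\frac L{1-\rho}\,\mathbf 1\{\text{rule 4}\}.$$

For $r\ge1$ we have $1-\rho_r\ge\rho r^{1-\alpha}/\alpha$, and so

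$$\int_0^\infty\phi(\min(r,x))\,\mathrm d\rho_x+(1-\rho)\phi(r)\le\ln\frac1{1-\rho_r}+\phi(r)(1-\rho_r)\le\ln r+O(1).$$

Take $r=2s\xi$, and note that $E[\ln\xi]=1$. Lemma 4.4(c) and (11) give $\langle\Gamma\rangle=O(L\ln s)$. Lemma 4.5 completes the proof. ∎

**Proof of Theorem 5.2.** By Lemmas 5.4 and 5.6, $\lambda(E[T^{\text{DFS}}]-E[T^{\text{OPT}}])=\Omega(\Lambda)$. By (10) and Lemma 5.6, $\lambda E[T^{\text{OPT}}]=O(\Lambda)$. This proves (a).

For $\alpha\le3/2$, the same two bounds give $\lambda E[T^{\text{OPT}}]\le(\frac43+o(1))\Lambda$. By Lemma 5.5, the limiting ratio is at least $\frac34c_1(k/2-1)\ge0.3\,c_1k$. This proves (b). ∎

**Remark 5.7.** The proof of (a) uses only $k$-efficiency and the conclusion of Lemma 5.3. Take any power of two $k\ge4$, with needs $k/2$ and $k$. Consider the policy that serves the smallest wide job if it is among the $k$ smallest jobs, and otherwise serves the two smallest jobs. It is $k$-efficient and satisfies Lemma 5.3 with $d=1$ and $\ell=k-2$, so it too fails for every $\alpha\in(1,2)$. Thus $k$-efficiency does not imply heavy-traffic optimality even in the power-of-two setting.

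## 6 Conclusion

Filling the servers from the $k$ smallest jobs can strand a separate group of jobs at each size scale. As a result, ServerFilling-SRPT has worst-case ratio exactly $k$ at every load, and the best leading coefficient in (1) is $k-1$. For a fixed distribution, finite moments of all orders below 2 make the loss negligible in heavy traffic. For DivisorFilling-SRPT with $k$ not a prime power, no single moment of order below 2 does so.

Our lower bounds are asymptotic. The construction in Theorem 4.2 uses a very wide range of sizes, and we have not optimized the constant in Theorem 5.2(b).

We leave open whether ServerFilling-SRPT itself is heavy-traffic optimal for every fixed distribution of finite mean. By Remark 5.7, a proof would need more than relevant work efficiency. By Theorem 4.2, the convergence could not be uniform in the distribution.

## Appendix A: Proofs of Lemmas 4.4 and 4.5

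**Proof of Lemma 4.4.**

(a) Let $U_r(t)$ be the work in an initially empty unit-speed queue fed by the arrivals of size at most $r$. We claim that $W_r(t)\le Lr+U_r(t)$.

This is clear if at most $L$ jobs are $r$-relevant. Otherwise, let $[\tau,t]$ be the maximal interval ending at $t$ on which at least $L$ jobs are $r$-relevant. At time $\tau$, either one job arrived or some jobs in service reached size $r$. Jobs in service are among the $L$ smallest, so in either case there are exactly $L$ relevant jobs at time $\tau$. From then on $B_r=1$, and no job descends to size $r$ from above. Hence

$$W_r(t)\le Lr+A_r(\tau,t-\tau)-(t-\tau)\le Lr+U_r(t).$$

The variable $U_r(t)$ is stochastically dominated by the stationary M/G/1 work. By the Pollaczek–Khinchine formulas, that work has mean $\sigma_r^2\phi(r)/2$ and second moment at most $r^2/(1-\rho)^2$.

(b) Suppose that $B_r(t+u)<1$ for some $u\le h$. Then fewer than $L$ jobs are $r$-relevant at that time, so $W_r(t+u)\le Lr$. Hence $\int_t^{t+u}B_r\ge A_r(t,u)-Lr$, and

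$$\int_t^{t+u}(1-B_r)\le Lr+u-A_r(t,u)\le Lr+\frac h{\phi(r)}+J_r(t,h).$$

Take the supremum of such $u$. The integrand vanishes on the rest of the interval.

(c) Let $W(t)$ be the total work. For every $r$,

$$E[W(t)]\le E[W_r(t)]+\lambda t\,E[S\,\mathbf 1\{S>r\}].$$

So (a) gives $E[W(t)]=o(t)$. The integral $\int_0^t\sum_{j\le N}b_jf(x_j)$ differs by at most $\|f\|_\infty W(t)$ from the sum of $\int_0^Sf$ over the arrivals in $[0,t]$. Its average rate is therefore $\lambda E\int_0^Sf=\int f\,\mathrm d\rho_x$. Taking $f=1$ shows that $\langle b_{N+1}\rangle=1-\rho$. ∎

**Proof of Lemma 4.5.** We have $\gamma(x)=x\int_x^\infty\phi(r)r^{-2}\,\mathrm dr$. Outside a countable set, $\gamma'(x)=(\gamma(x)-\phi(x))/x$. Setting $\gamma'(\infty)=0$, we get

$$g(y,x)=\int_y^x\frac{y\,\phi(r)}{r^2}\,\mathrm dr+\frac yx\phi(x)=\gamma(y)-y\gamma'(x). \tag{12}$$

Define

$$V=\sum_{i<j\le N}x_i\gamma(x_j)+\sum_{j\le N}\int_0^{x_j}\gamma,\qquad n^*=\lambda E\int_0^S\gamma.$$

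Between arrivals, $V$ is Lipschitz in time, including at completions. Tied jobs have different service rates only on a null set of times. So at almost every time, service lowers $V$ at rate

$$\sum_{j\le N}\gamma(x_j)(b_1+\dots+b_j)+\sum_{i<j\le N}b_jx_i\gamma'(x_j).$$

An arrival creates one new pair term for each job present. For a job of size $x$, these terms accrue at mean rate

$$\lambda E\Big[xS\int_{\max(x,S)}^\infty\frac{\phi(r)}{r^2}\,\mathrm dr\Big]=x\int_x^\infty\frac{\rho^A_r\phi(r)}{r^2}\,\mathrm dr=\gamma(x)-1.$$

The arrivals' own terms accrue at mean rate $n^*$. Adding these rates and using (12), we find that the drift of $V$ is $n^*-N+\Gamma$. All terms are integrable because $\gamma$ is bounded, so

$$E[V(t)]=\int_0^tE\big[n^*-N(u)+\Gamma(u)\big]\,\mathrm du.$$

It remains to show that $E[V(t)]=o(t)$. We have

$$(1-\rho)V\le\sum_{i,j\le N}\min(x_i,x_j)=\int_0^\infty\frac{W_r^2}{r^2}\,\mathrm dr.$$

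Fix $\delta>0$ and put $R=\delta t$. Let $N'$ and $W'$ be the number and total size of the arrivals in $[0,t]$ with size above $R$. Using $W_r^2\le2W_R^2+2(W_r-W_R)^2$ for $r>R$, we bound the integral by

$$\int_0^R\frac{W_r^2}{r^2}\,\mathrm dr+\frac{2W_R^2}R+2N'W'.$$

By Lemma 4.4(a), the first two terms have total mean at most $3C\delta t$. Since $E[S]<\infty$,

$$E[N'W']=\lambda t\,E[S\,\mathbf 1\{S>\delta t\}]\,\big(1+\lambda t\,P(S>\delta t)\big)=o(t).$$

As $\delta$ is arbitrary, $E[V(t)]=o(t)$. Therefore $\langle N\rangle=n^*+\langle\Gamma\rangle$.

The same argument applies to SRPT-1, which is 1-efficient and has $\Gamma=0$. Hence $n^*=N^*$, which is the first equality in (2). The second follows by exchanging the order of integration. ∎
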